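\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\unif}{\mathrm{Uniform}}
\newcommand{\planted}{\mathrm{Planted}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\stp}{\mathrm{stop}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}

\title{Arbitrary Needle Patterns and Sample-and-Hold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the needle problem, a streaming algorithm must tell a uniform stream of length $t$ from one in which a random item is repeated at hidden positions. Known lower bounds treat specific distributions of positions, such as independent positions or the interval systems of Lovett and Zhang. We ask what happens for arbitrary positions and any number of needles.

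We show that detection reduces to \emph{sample-and-hold}: store the items at some predetermined positions for predetermined times, and compare them with the items that pass by. Let a pattern be any partition of the positions, whose classes receive independent uniform labels. For every algorithm with $\ell$ forward passes and $s$ bits of memory, there exists a randomized sample-and-hold schedule that makes one forward and one backward pass and stores $\ell s\cdot 2^{O(\sqrt{\log t})}$ items. On every pattern that the algorithm distinguishes from uniform with advantage $\varepsilon$, the schedule finds a repeated item with probability at least $\varepsilon^2/2$. It follows that if any two positions share a class with probability at most $q$, then constant advantage requires $\ell sqt\ge t^{-o(1)}$, however these events are correlated.

For a single needle, two forward passes and $16\ell s$ stored items suffice, with success probability $\varepsilon^2/4$. In this case we also extend the value of an interval system to all distributions of positions, and prove that the resulting lower bound method is complete, up to constants and the cost of storing an item.
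\end{abstract}

\section{Introduction}

The \emph{needle problem} \cite{AMOP08,CMVW16} asks a small-space algorithm to notice that one item recurs in an otherwise random stream. The stream has $t$ items from a domain $[n]$, and each position holds the needle independently with probability $p$. Lovett and Zhang \cite{LZ23} proved that, for large $n$, an algorithm with $\ell$ passes and space $s$ needs $\ell sp^2t\log t=\Omega(1)$. Braverman et al.\ \cite{BGL24} then removed the logarithm.

On the way, Lovett and Zhang bound the space for a whole family of other position distributions. An \emph{interval system} $F$ is a collection of disjoint intervals, and the needle is placed at a uniform position in each. They show that detecting it requires $\ell s=\Omega(1/\val(F))$, where $\val(F)=\sum_{I\in F}1/|I|$. This suggests treating the placement of the repetitions as a free parameter, which is what we do here.

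A \emph{pattern} is a partition $P$ of $[t]$. Two distinct positions in the same class are \emph{classmates}. We consider two distributions on $[n]^t$:
\begin{itemize}
\item $\unif$: the $t$ items are independent and uniform.
\item $\planted[P]$: each class of $P$ gets an independent uniform label from $[n]$, which is written in all of its positions.
\end{itemize}
Given an algorithm, $\adv(P)$ is the absolute difference between its acceptance probabilities on the two. A set $T\subseteq[t]$ stands for the \emph{single-needle} pattern in which $T$ is one class and all other classes are singletons. The pattern is typically random and hidden from the algorithm, and then the advantage against the resulting mixture is at most $\E_P[\adv(P)]$.

Throughout, an $\ell$-pass algorithm reads the stream from left to right $\ell$ times and keeps $s\ge1$ bits between items. It has free access to a clock and to a random string. We assume $t\ge 2$, and $n$ is arbitrary unless stated otherwise.

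\paragraph{Sample-and-hold algorithms.}
The simplest way to detect a repetition is to keep a few items and wait for one of them to return. We formalize the non-adaptive version of this.

\begin{definition}[Schedules]
A \emph{one-pass schedule} is a set of pairs $(j,b)$ with $1\le j<b\le t$. The pair $(j,b)$ stores the item at position $j$ and compares it with those at positions $j+1,\ldots,b$. The \emph{capacity} is the maximum, over $c\in[t]$, of the number of pairs with $j\le c<b$.

A \emph{two-pass schedule} may also have $b=\infty$. The item is then kept through a second forward pass and compared with all other positions.

A \emph{two-way schedule} consists of two one-pass schedules, the second of which is run on the reversed stream. Its capacity is the larger of their capacities.

A schedule \emph{catches} $P$ if it compares two classmates.
\end{definition}

A schedule of capacity $M$ runs in $O(M\log n)$ bits. Hashing the items reduces this to $O(M\log t)$ bits, with an added error of $1/t$. On $\unif$ it finds two equal items with probability at most $t^2/n$, so for $n\gg t^2$ it distinguishes every pattern that it catches.

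General algorithms have many more options. They can add items together, interpolate polynomials through them, or let the contents of one item decide the fate of another. They also need not find a repeated item in order to accept.

\begin{question}
Is there a placement of repetitions that a general streaming algorithm detects with much less memory than sample-and-hold needs?
\end{question}

If the schedule may read the stream once in each direction, we show that the gain is at most a factor $t^{o(1)}$. Moreover, one randomized schedule serves all patterns at once.

\begin{theorem}[Main theorem]\label{thm:main}
For every $\ell$-pass algorithm with space $s$ there is a randomized two-way schedule of capacity $\ell s\cdot 2^{O(\sqrt{\log t})}$ which catches every pattern $P$ with probability at least $\adv(P)^2/2$.
\end{theorem}

For one needle the loss is a constant, and no backward pass is used.

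\begin{theorem}[Single needle]\label{thm:single}
For every $\ell$-pass algorithm with space $s$ there is a randomized two-pass schedule of capacity $16\ell s$ which catches every single-needle pattern $T$ with probability at least $\adv(T)^2/4$. If $\ell=1$ then a one-pass schedule suffices.
\end{theorem}

We make three comments. First, the union of $r$ independent copies of a schedule raises the miss probability to the power $r$. So a constant factor in capacity lets us catch every pattern of constant advantage with probability $99\%$. Second, Theorem~\ref{thm:single} needs the second pass when $\ell\ge2$. Indeed, let $T=\{a,t\}$ for a uniform $a\in[t-1]$. Two passes and one stored item detect $T$, while a one-pass schedule of capacity $M$ catches it with probability at most $M/(t-1)$. Third, both theorems are existence statements. We do not compute the schedule efficiently from the algorithm.

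\subsection{Application: lower bounds from pairwise collision probabilities}

Lower bounds for schedules are counting arguments, and Theorem~\ref{thm:main} transfers them to all algorithms. The most basic one uses only the pairwise marginals of the pattern.

\begin{corollary}\label{cor:pairwise}
Let $P$ be a random pattern in which any two positions are classmates with probability at most $q$. If an $\ell$-pass algorithm with space $s$ distinguishes $\planted[P]$ from $\unif$ with advantage $\varepsilon$, then
$$\varepsilon^2\le \ell sqt\cdot 2^{O(\sqrt{\log t})}.$$
\end{corollary}

The needle problem has $q=p^2$, and its known algorithms \cite{LZ23,BGL24} show that for constant $\varepsilon$ only the subpolynomial factor can be improved in general. Thus, up to that factor, the needle trade-off holds with no independence assumption on the positions, and with any number of needles.

As an example, fix distinct messages $m_1,\ldots,m_t$. Let $g$ be a secret hash function under which any two of them collide with probability at most $q$, and let $H$ be a secret uniformly random function into $[n]$. The stream $H(g(m_1)),\ldots,H(g(m_t))$ may contain collisions of $g$ as soon as $t\approx q^{-1/2}$. By Corollary~\ref{cor:pairwise}, it looks uniform to a streaming observer as long as $\ell s\,t^{1+o(1)}\ll 1/q$. This holds even if $g$ is linear and its collisions are highly structured.

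For time-symmetric distributions the backward pass can be dropped.

\begin{corollary}\label{cor:reversible}
Let $P$ be a random pattern whose distribution is invariant under $j\mapsto t+1-j$. If an $\ell$-pass algorithm with space $s$ distinguishes $\planted[P]$ from $\unif$ with advantage $\varepsilon$, then some one-pass schedule of capacity $\ell s\cdot 2^{O(\sqrt{\log t})}$ catches $P$ with probability at least $\varepsilon^2/4$.
\end{corollary}

This covers the repetition pattern of independent samples from any distribution, of any multiset in random order, and of any stationary reversible Markov chain.

\subsection{Proof approach}

We run the algorithm on a uniform stream, and let $w(j,c)$ be the information about the $j$-th item that its memory retains just after position $c$, suitably conditioned. These numbers are non-increasing in $c$, and for each $c$ they sum to at most $\ell s$. They can therefore be read as a fractional schedule, in which item $j$ is still held at time $c$ with probability $w(j,c)$.

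For a single needle we cut the stream just before each occurrence. This gives a multi-party protocol with inputs of different lengths, as in \cite{LZ23}. Jayram's inequality for unique set-disjointness \cite{Jay09} then bounds $\adv(T)^2$ by the weight that survives from each occurrence to the next. Rounding the fractional schedule gives Theorem~\ref{thm:single}.

With several needles that bound is false. Let $P=\{\{1,3\},\{2,4\}\}$, and consider the one-pass algorithm that accumulates $X_1+X_2-X_3-X_4$ modulo $n$. Its state before position $3$ is independent of $X_1$. Its state before position $4$ is independent of $X_2$, even given $X_1$. Yet it has advantage $1-1/n$. One repetition can change what the algorithm remembers about another, so weights measured on the uniform stream do not obviously say anything about a planted one.

The main step of this paper, Lemma~\ref{lem:split}, deals with this interaction. We strengthen the statement to be proved: the memory states outside an interval should be nearly independent of a prescribed set of labels inside it. We then split the interval into $K$ parts, and reduce the statement to two statements of the same form about each part. The loss is an absolute constant, independent of $K$ and of the number of classes. A recursion of depth $\sqrt{\log t}$ ends at single positions, where the stream is uniform and the weights apply.

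\subsection{The value of a needle distribution}

Interval systems do not capture all hard distributions. For instance, let $T=\{a,a+t/2\}$ with $a$ uniform in $[t/2]$. A mixture of interval systems that produces $T$ must use only singletons, so its value is $2$, although the problem needs $\ell s=\Omega(t)$. We now define a value for every distribution of $T$.

For $T=\{a_1<\cdots<a_k\}$ with $k\ge2$, set $\stp_T(a_i)=a_{i+1}-1$ for $i<k$, and $\stp_T(a_k)=t$.

\begin{definition}[Value]
Let $\mu$ be a non-negative measure on subsets of $[t]$. Then $\val(\mu)$ is the minimum of $\lambda_1+\cdots+\lambda_t$ over all $\lambda\ge0$ such that
$$\mu\{T: |T|\ge2,\ a\in T,\ \stp_T(a)\le c\}\le\lambda_a+\cdots+\lambda_c\qquad\text{for all }1\le a\le c\le t.$$
For a probability distribution $\mu$, and with $|\mu'|$ denoting total mass, let
$$\Phi_\mu(M)=\min_{0\le\mu'\le\mu}\big(1-|\mu'|+M\cdot\val(\mu')\big).$$
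\end{definition}

Thus $\Phi_\mu(M)$ is small when one can discard a little mass and be left with value much smaller than $1/M$.

\begin{theorem}\label{thm:value}
Let $\mu$ be a distribution on single-needle patterns and let $M\ge1$ be an integer.
\begin{enumerate}
\item Every $\ell$-pass algorithm with space $s$ and $\ell s\le M$ has $\E_{T\sim\mu}[\adv(T)^2]\le8\Phi_\mu(M)$.
\item Some two-pass schedule of capacity $2M$ catches $T\sim\mu$ with probability at least $\Phi_\mu(M)/4$.
\end{enumerate}
\end{theorem}

So for one needle and $n\gg t^2$, small value is the only obstruction to constant advantage, up to constants and the $O(\log t)$ bits spent per item. For an interval system $F$, putting $\lambda_{\max I}=1/|I|$ for $I\in F$ shows $\val(\mu)\le\val(F)$. For the needle problem, putting $\lambda_c=p^2$ for $c<t$ and $\lambda_t=p^2t$ shows $\val(\mu)\le2p^2t$. These two choices recover the lower bounds of \cite{LZ23} and \cite{BGL24}. In the example above, $\lambda_{t/2}=\lambda_t=2/t$ shows $\val(\mu)\le 4/t$.

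\subsection{Related works}

The closest works are \cite{LZ23,BGL24}, and the framework of Garg, Hastings, Pabbaraju and Sharan \cite{GHPS26}. The latter allows general planted contents, located at a uniformly random set of times of a given size. The streaming switching lemma of Jaeger and Tessaro \cite{JT19} and Dinur \cite{Din20} deals with many repetitions, namely those produced by independent uniform sampling. All of these analyze particular distributions of positions. We are not aware of an earlier simulation theorem for this problem, or of a bound like Corollary~\ref{cor:pairwise} for arbitrarily correlated repetitions.

Several of our tools are borrowed. The weights $w(j,c)$ are a variant of the summands in the information measures of \cite{BGW20,BGL24}. Lemma~\ref{lem:jayram} is Jayram's inequality \cite{Jay09}, which builds on \cite{BJKS04} and was applied to statistical problems in \cite{BGM16,GHPS26}. Lemma~\ref{lem:chain} is a known chain rule for Hellinger distance; see \cite[Lemma D.2]{FHQR24}. We include proofs of both. Recursive subdivision of the stream appears in \cite{Din20,LZ23}.

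The name sample-and-hold is from Estan and Varghese \cite{EV02}, and related sampling is used for frequency moments in \cite{BO13}. Our theorems are similar in spirit to the reduction of turnstile algorithms to linear sketches \cite{LNW14}. Instance-optimal collision finding was recently studied in the query model \cite{BGRT26}, where memory is not restricted.

\paragraph{Paper organization.}
Section~\ref{sec:weights} extracts a fractional schedule from an algorithm. Section~\ref{sec:single} treats a single needle (Theorems~\ref{thm:single} and~\ref{thm:value}). Section~\ref{sec:general} treats arbitrary patterns (Theorem~\ref{thm:main} and its corollaries), and does not depend on Section~\ref{sec:single}. Section~\ref{sec:open} lists open problems.

\section{From algorithms to fractional schedules}\label{sec:weights}

It is enough to prove our theorems for deterministic algorithms. Indeed, let $\adv_r$ be the advantage when the random string is fixed to $r$. Then $\adv(P)^2\le\E_r[\adv_r(P)^2]$, so we may sample $r$ and use the schedule for that $r$. From now on we fix a deterministic $\ell$-pass algorithm with space $s$, whose output is a function of its final state.

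\paragraph{Notations.}
We write $U$ for a uniform stream, $x_S$ for the restriction of a stream $x$ to $S\subseteq[t]$, and $\law(\cdot)$ for the law of a random variable. Information is measured in bits.

A \emph{cut} is a number $c\in\{0,\ldots,t\}$. It is \emph{interior} to an interval $[a,b]$ if $a\le c<b$. Let $Z_c(x)$ be the tuple of $\ell$ memory states, one from each pass, reached after the first $c$ items of $x$. For a set $C$ of cuts, let $Z_C=(Z_c:c\in C)$ and $\nu_C=\law(Z_C(U))$.

\paragraph{Hellinger distance.}
For distributions $\alpha,\beta$ on a finite set, let
$$h^2(\alpha,\beta)=1-\sum_v\sqrt{\alpha(v)\beta(v)}=\frac12\sum_v\Big(\sqrt{\alpha(v)}-\sqrt{\beta(v)}\Big)^2.$$
We use the following standard facts.
\begin{itemize}
\item[(H1)] $h$ is a metric, so $h^2(\alpha,\gamma)\le2h^2(\alpha,\beta)+2h^2(\beta,\gamma)$.
\item[(H2)] Applying the same randomized map to both distributions does not increase $h^2$. Appending the output of that map to its input leaves $h^2$ unchanged.
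\item[(H3)] If two joint distributions have the same first marginal, then their $h^2$ is the average $h^2$ of their conditional distributions.
\item[(H4)] The squared statistical distance is at most $2h^2$, and $h^2$ is at most the KL divergence.
\end{itemize}

\subsection{The weights}

\begin{definition}[Fractional schedules]
Let $\cW_M$ be the set of non-negative arrays $(w(j,c))_{1\le j\le c\le t}$ which are non-increasing in $c$ and satisfy $\sum_{j\le c}w(j,c)\le M$ for every $c$.
\end{definition}

The \emph{weights of the algorithm} are
$$w(j,c)=I\big(U_j: Z_c(U),U_{<j},U_{>c}\big)=I\big(U_j:Z_c(U)\mid U_{<j},U_{>c}\big).$$

\begin{lemma}\label{lem:weights}
The weights belong to $\cW_{\ell s}$. Moreover, if no cut of $C$ is interior to $[j,c]$, then
$$h^2\big(\law(U_j,Z_C(U)),\ \law(U_j)\otimes\nu_C\big)\le w(j,c).$$
\end{lemma}

\begin{proof}
By the chain rule, $\sum_{j\le c}w(j,c)=I(U_{\le c}:Z_c\mid U_{>c})\le\ell s$.

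The triple $(Z_c,U_{<j},U_{>c})$ determines $Z_{c+1},\ldots,Z_t$. Each pass starts either in the initial state or where the previous one ended, so the triple also determines $Z_0$, and then $Z_1,\ldots,Z_{j-1}$. In particular it determines $(Z_{c+1},U_{<j},U_{>c+1})$ when $c<t$, which gives $w(j,c+1)\le w(j,c)$. It also determines $Z_C$, which gives $I(U_j:Z_C)\le w(j,c)$. Now apply (H4).
\end{proof}

\subsection{Planting in several intervals}\label{sec:planting}

Let $c_0<\cdots<c_K$ be cuts, let $B_i=[c_{i-1}+1,c_i]$, and let $B$ be the union of the $B_i$. Let $D$ be a set of cuts which contains $c_0,\ldots,c_K$ and has no cut interior to any $B_i$. We view $Z_D$ as the transcript of a protocol with one player for each $B_i$ and one for the rest of the stream.

\begin{claim}\label{claim:rect}
There are $\{0,1\}$-valued functions $\chi_0,\ldots,\chi_K$ such that, for all $x$ and $\pi$,
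$$\mathbf 1[Z_D(x)=\pi]=\chi_0(\pi,x_{[t]\setminus B})\prod_{i=1}^K\chi_i(\pi,x_{B_i}).$$
For $i\ge1$, the function $\chi_i$ depends on $\pi$ only through $\pi_{c_{i-1}}$ and $\pi_{c_i}$.
\end{claim}

\begin{proof}
For $i\ge 1$, let $\chi_i$ check that in each pass, reading $x_{B_i}$ from the state listed in $\pi_{c_{i-1}}$ leads to the state listed in $\pi_{c_i}$. For $\chi_0$, simulate the algorithm, but in each pass skip $B$ and resume from the state listed in $\pi_{c_K}$. Check that the states seen at the cuts of $D$ not interior to $B$ agree with $\pi$. If $Z_D(x)=\pi$ then all checks succeed. Conversely, if they all succeed, induction along the execution shows that the true run agrees with $\pi$ at every cut of $D$.
\end{proof}

Let $Y$ be a random variable, and let $X$ be a random stream such that $X_{B_1},\ldots,X_{B_K}$ are independent given $Y$. For $J\subseteq[K]$, let $X^{(J)}$ agree with $X$ on $\bigcup_{i\in J}B_i$ and have fresh uniform items elsewhere. Define
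$$f_i(\pi,y)=\frac{\Pr[\chi_i(\pi,X_{B_i})=1\mid Y=y]}{\Pr[\chi_i(\pi,U_{B_i})=1]},$$
with $0/0=0$. The numerator vanishes whenever the denominator does. By Claim~\ref{claim:rect},
\begin{equation}\label{eq:product}
\Pr[Z_D(X^{(J)})=\pi\mid Y=y]=\nu_D(\pi)\prod_{i\in J}f_i(\pi,y).
\end{equation}

\begin{lemma}[\cite{Jay09}]\label{lem:jayram}
Let $g(J)=h^2\big(\law(Y,Z_D(X^{(J)})),\ \law(Y)\otimes\nu_D\big)$. Then $g([K])\le4\sum_{i}g(\{i\})$.
\end{lemma}

\begin{proof}
By (H3) we may assume that $Y$ is constant. Let $u_J$ be the unit vector whose entries are the square roots of \eqref{eq:product}, so that $g(J)=1-\langle u_J,u_\emptyset\rangle$. For disjoint $J,J'$, the product form gives $\langle u_J,u_{J'}\rangle=\langle u_{J\cup J'},u_\emptyset\rangle$. Hence for pairwise disjoint $J_1,\ldots,J_m$,
$$0\le\frac12\Big\|\sum_{a=1}^m(u_{J_a}-u_\emptyset)\Big\|^2=m\sum_ag(J_a)-\sum_{a<b}g(J_a\cup J_b).$$
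For even $m$, a uniform perfect matching of $[m]$ contains each pair with probability $1/(m-1)$. So we can merge the sets in pairs while multiplying the sum of their $g$-values by at most $m/(m-1)$. Start from the singletons, padded with empty sets to make $m$ a power of two, and merge until one set remains. The total factor is at most $\prod_{r\ge1}(1-2^{-r})^{-1}\le4$.
\end{proof}

\section{A single needle}\label{sec:single}

In this section we prove Theorems~\ref{thm:single} and~\ref{thm:value}. For $T=\{a_1<\cdots<a_k\}$ with $k\ge2$, write $c_i=\stp_T(a_i)$. Given a fractional schedule $w$, put
$$w(T)=\sum_{i\le k}w(a_i,c_i),\qquad w^-(T)=\sum_{i<k}w(a_i,c_i).$$
If $|T|\le1$ then $\adv(T)=0$, and we define both sums to be zero.

\begin{lemma}\label{lem:single}
The weights of the algorithm satisfy $\adv(T)^2\le8w(T)$. If $\ell=1$ then $\adv(T)^2\le8w^-(T)$.
\end{lemma}

\begin{proof}
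Let $X\sim\planted[T]$ and let $Y$ be the needle. Apply Lemma~\ref{lem:jayram} with $c_0=a_1-1$, $B_i=[a_i,c_i]$ and $D=\{c_0,\ldots,c_k\}$. The stream $X^{(\{i\})}$ is uniform, and $Y$ is its item at position $a_i$. So $g(\{i\})\le w(a_i,c_i)$ by Lemma~\ref{lem:weights}. The stream $X^{([k])}$ has law $\planted[T]$, and $Z_D$ determines the output. By (H4), $\adv(T)^2\le2g([k])\le8w(T)$.

If $\ell=1$, use only $B_1,\ldots,B_{k-1}$ and $D=\{c_0,\ldots,c_{k-1}\}$. Now $Z_D$ depends only on the items before position $a_k$. Hence the law of $(X_{a_k},Z_D(X))$ is at squared Hellinger distance at most $4w^-(T)$ from $\law(Y)\otimes\nu_D$, which is the law of $(U_{a_k},Z_D(U))$. In both streams the output is computed in the same way from this pair and from fresh uniform items. Apply (H2) and (H4).
\end{proof}

\subsection{Rounding a fractional schedule}

We use independent rounding, followed by the usual alteration step to enforce the capacity.

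\begin{lemma}\label{lem:round}
Let $M\ge1$ be an integer and $w\in\cW_M$. There is a randomized two-pass schedule of capacity $2M$ which catches every $T$ with probability at least $\min(1,w(T))/4$. The same holds for one-pass schedules with $w^-(T)$ in place of $w(T)$.
\end{lemma}

\begin{proof}
Independently for each $j$, sample $\tau_j\in\{j-1,\ldots,t\}$ with $\Pr[\tau_j\ge c]=\min(1,w(j,c))$ for all $c\ge j$. Call $j$ \emph{clear} if fewer than $2M$ positions $j'<j$ have $\tau_{j'}\ge j$. For each clear $j$ with $\tau_j\ge j$, include the pair $(j,\tau_j+1)$, reading $t+1$ as $\infty$.

To bound the capacity, fix $c$ and consider the largest included $j$ with $j\le c\le\tau_j$. Every other such position $j'$ has $\tau_{j'}\ge j$. Since $j$ is clear, there are at most $2M$ in total.

Now fix $T$, and let $E_i$ be the event that $i$ is the smallest index with $\tau_{a_i}\ge c_i$. These events are disjoint, and their union has probability at least $1-e^{-w(T)}\ge\min(1,w(T))/2$. Condition on $E_i$. None of $a_1,\ldots,a_{i-1}$ has $\tau\ge a_i$, and the other positions before $a_i$ keep their original distribution. So the expected number of $j<a_i$ with $\tau_j\ge a_i$ is at most $\sum_{j<a_i}w(j,a_i)\le M$. By Markov's inequality, $a_i$ is clear with probability at least $1/2$. In that case it is compared with $a_{i+1}$ if $i<k$, and with $a_1$ if $i=k$.

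For the one-pass statement, omit the second pass and use only $E_1,\ldots,E_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $w$ be the weights of the algorithm. Apply Lemma~\ref{lem:round} to $8w\in\cW_{8\ell s}$, and use Lemma~\ref{lem:single}.
\end{proof}

\subsection{Duality}

\begin{claim}\label{claim:dual}
$\Phi_\mu(M)=\max_{w\in\cW_M}\E_{T\sim\mu}[\min(1,w(T))]$.
\end{claim}

\begin{proof}
Fix a measure $\mu'$, and let $Q(a,b)=\mu'\{T:|T|\ge2,\ a\in T,\ \stp_T(a)\le b\}$. A non-negative array that is non-increasing in $c$ can be written uniquely as $w(a,c)=\sum_{b\ge c}u(a,b)$ with $u\ge0$. In these variables,
$$\sum_T\mu'(T)w(T)=\sum_{a\le b}Q(a,b)u(a,b),$$
and $w\in\cW_M$ means that $\sum_{(a,b):\,a\le c\le b}u(a,b)\le M$ for every $c$. The dual of this linear program minimizes $M\sum_c\lambda_c$ subject to $\lambda\ge0$ and $\lambda_a+\cdots+\lambda_b\ge Q(a,b)$. Therefore
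$$\max_{w\in\cW_M}\sum_T\mu'(T)w(T)=M\cdot\val(\mu').$$
On the other hand,
$$\E_{T\sim\mu}[\min(1,w(T))]=\min_{0\le\mu'\le\mu}\Big(1-|\mu'|+\sum_T\mu'(T)w(T)\Big).$$
The expression in parentheses is affine in each of $w$ and $\mu'$, and both range over compact convex sets. The claim follows from the minimax theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The weights of the algorithm lie in $\cW_M$, and $\adv(T)^2\le8\min(1,w(T))$ by Lemma~\ref{lem:single}. So Claim~\ref{claim:dual} gives the first item. For the second, apply Lemma~\ref{lem:round} to a maximizer in Claim~\ref{claim:dual}, and fix the best outcome of the randomness.
\end{proof}

\section{Arbitrary patterns}\label{sec:general}

We now prove Theorem~\ref{thm:main}. Fix a pattern $P$ and let $X\sim\planted[P]$. For an interval $B$, let $X^B$ agree with $X$ on $B$ and have fresh uniform items elsewhere. Our induction controls the following quantity.

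\begin{definition}[Error of an interval]
Let $B$ be an interval, let $S\subseteq B$, and let $C$ be a set of cuts, none of them interior to $B$. Define
$$\err(B,S,C)=h^2\big(\law(X_S,Z_C(X^B)),\ \law(X_S)\otimes\nu_C\big).$$
\end{definition}

Small error means that the states at $C$ neither notice the pattern inside $B$ nor reveal the labels at $S$. By (H4),
\begin{equation}\label{eq:root}
\adv(P)^2\le2\,\err([t],\emptyset,\{t\}).
\end{equation}

\begin{lemma}[Splitting lemma]\label{lem:split}
Let $B,S,C$ be as above, and split $B$ into intervals $B_i=[c_{i-1}+1,c_i]$ for $i\in[K]$. Let $R_i$ be the set of positions in $B_i$ that have a classmate in $B\setminus B_i$. Put $C_i=C\cup\{c_0,\ldots,c_{i-1}\}$ and $D=C\cup\{c_0,\ldots,c_K\}$, and let
$$e_i=\err\big(B_i,\ (S\cap B_i)\cup R_i,\ C_i\big),\qquad e_i'=\err(B_i,R_i,D).$$
Then
$$\err(B,S,C)\le48\sum_{i=1}^K(e_i+e_i').$$
\end{lemma}

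The asymmetry between the two terms is essential. The algorithm may well remember labels from $S$ at the cut $c_i$ and forget them later. Accordingly, $e_i$ involves $S$ but adds no cut to the right of $B_i$, while $e_i'$ adds the cut $c_i$ but does not involve $S$.

We prove Lemma~\ref{lem:split} in Section~\ref{sec:split}, after recording the chain rule that it needs.

\subsection{A chain rule for Hellinger distance}

\begin{lemma}[see \cite{FHQR24}]\label{lem:chain}
Let $\beta,\gamma$ be distributions of a finite sequence $V=(V_1,\ldots,V_m)$ of finitely valued variables. Suppose they are specified by conditional distributions $\beta(\cdot\mid v)$ and $\gamma(\cdot\mid v)$ of the next entry after each prefix $v$. Then
$$h^2(\beta,\gamma)\le10\sum_{i=1}^m\E_{V\sim\beta}\Big[h^2\big(\beta(\cdot\mid V_{<i}),\gamma(\cdot\mid V_{<i})\big)\Big].$$
\end{lemma}

\begin{proof}
Denote the sum on the right by $\sigma$. Explore the tree of prefixes from the root, and stop at $v$ if it has full length or if $\gamma(v)>4\beta(v)$. Let $L$ be the set of leaves of the explored tree and $N$ its set of internal nodes. Telescoping gives
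$$\frac12\sum_{v\in L}\Big(\sqrt{\beta(v)}-\sqrt{\gamma(v)}\Big)^2=1-\sum_{v\in L}\sqrt{\beta(v)\gamma(v)}=\sum_{v\in N}\sqrt{\beta(v)\gamma(v)}\;h^2\big(\beta(\cdot\mid v),\gamma(\cdot\mid v)\big).$$
This is at most $2\sigma$, because $\gamma\le4\beta$ on $N$. A leaf of full length contributes equally to the left side and to $h^2(\beta,\gamma)$. Any other leaf $v$ has $\gamma(v)>4\beta(v)$, and its extensions contribute to $h^2(\beta,\gamma)$ at most
$$\frac12\big(\beta(v)+\gamma(v)\big)\le\frac52\Big(\sqrt{\beta(v)}-\sqrt{\gamma(v)}\Big)^2.$$
Hence $h^2(\beta,\gamma)\le5\cdot2\sigma$.
\end{proof}

\subsection{Splitting an interval}\label{sec:split}

We separate the labels shared between parts from the labels of $S$ that are private to one part. Define
$$Y_i=X_{R_i},\qquad Y=(Y_1,\ldots,Y_K),\qquad A_i=X_{(S\cap B_i)\setminus R_i},\qquad A=(A_1,\ldots,A_K).$$
Different classes have independent labels, so the following hold:
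\begin{itemize}
\item $Y,A_1,\ldots,A_K$ are independent.
\item Given $Y$, the parts $X_{B_1},\ldots,X_{B_K}$ are independent, and the conditional law of $X_{B_i}$ depends only on $Y_i$.
\end{itemize}
We are therefore in the setting of Section~\ref{sec:planting}, with $X^{([K])}=X^B$ and $X^{(\{i\})}=X^{B_i}$.

Let $\rho_i(\cdot\mid\pi,y)$ be the law of $A_i$ conditioned on $Y=y$ and $\chi_i(\pi,X_{B_i})=1$. If this event has probability zero, use $\law(A_i)$. Note that $\rho_i$ depends on $\pi$ only through $\pi_{c_{i-1}}$ and $\pi_{c_i}$. Define
\begin{align*}
\alpha(y,\pi,a)&=\Pr[Y=y]\;\nu_D(\pi)\prod_{i}f_i(\pi,y)\,\rho_i(a_i\mid\pi,y),\\
\alpha_i(y,\pi,a_i)&=\Pr[Y=y]\;\nu_D(\pi)\;f_i(\pi,y)\,\rho_i(a_i\mid\pi,y),\\
\beta(y,\pi,a)&=\Pr[Y=y]\;\nu_D(\pi)\prod_{i}\rho_i(a_i\mid\pi,y).
\end{align*}
By Claim~\ref{claim:rect}, $\alpha$ is the law of $(Y,Z_D(X^B),A)$, and $\alpha_i$ is the law of $(Y,Z_D(X^{B_i}),A_i)$. The distribution $\beta$ is an idealized version of $\alpha$, in which the transcript has law exactly $\nu_D$ and is independent of the shared labels. We denote marginals by square brackets, as in $\beta[y,\pi_C]$.

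With this notation,
\begin{align}
e_i'&=h^2\big(\alpha_i[y,\pi],\ \law(Y)\otimes\nu_D\big),\label{eq:eprime}\\
e_i&=h^2\big(\alpha_i[y,\pi_{C_i},a_i],\ \law(Y)\otimes\nu_{C_i}\otimes\law(A_i)\big).\label{eq:e}
\end{align}
Indeed, with $Y_i$ in place of $Y$ these are the definitions. In each of the distributions involved, the rest of $Y$ is drawn from its conditional law given $Y_i$, so (H2) applies.

\begin{claim}\label{claim:ideal}
$h^2(\alpha,\beta)\le4\sum_ie_i'$.
\end{claim}

\begin{proof}
Both distributions generate $a$ from $(y,\pi)$ by the same rule. By (H2), $h^2(\alpha,\beta)=h^2(\alpha[y,\pi],\law(Y)\otimes\nu_D)$. Apply Lemma~\ref{lem:jayram} and \eqref{eq:eprime}.
\end{proof}

Next we show that under $\beta$, each $a_i$ is nearly independent of the shared labels, the states at $C$, and the states to the left of $B_i$.

\begin{claim}\label{claim:step}
$h^2\big(\beta[y,\pi_{C_i},a_i],\ \law(Y)\otimes\nu_{C_i}\otimes\law(A_i)\big)\le2(e_i+e_i')$.
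\end{claim}

\begin{proof}
Both $\beta[y,\pi,a_i]$ and $\alpha_i$ generate $a_i$ from $(y,\pi)$ using $\rho_i$. By (H2) and \eqref{eq:eprime}, their squared distance is $e_i'$. Restrict $\pi$ to $C_i$, and combine with \eqref{eq:e} using (H1).
\end{proof}

\begin{claim}\label{claim:all}
$h^2\big(\beta[y,\pi_C,a],\ \law(Y)\otimes\nu_C\otimes\law(A)\big)\le20\sum_i(e_i+e_i')$.
\end{claim}

\begin{proof}
Generate a sample of $\beta$ in the order
$$(y,\pi_{C_1}),\quad a_1,\quad \pi_{c_1},\quad a_2,\quad \pi_{c_2},\quad\ldots,\quad a_K,\quad \pi_{c_K}.$$
Conditional distributions after prefixes of probability zero are chosen arbitrarily. Let $\gamma$ use the same conditional distributions, except that each $a_i$ is drawn from $\law(A_i)$ regardless of the past. Since $C\subseteq C_1$, the law of $(y,\pi_C,a)$ under $\gamma$, with $\pi_C$ read from the first entry, is $\law(Y)\otimes\nu_C\otimes\law(A)$.

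Apply Lemma~\ref{lem:chain}. Only the steps that generate some $a_i$ contribute. At such a step the past is $(y,\pi_{C_i},a_1,\ldots,a_{i-1})$. In the formula for $\beta$, the factors $\rho_1,\ldots,\rho_{i-1}$ depend on $\pi$ only through $\pi_{C_i}$. So the conditional law of $a_i$ given the past equals its conditional law given $(y,\pi_{C_i})$ alone. Also $\beta[y,\pi_{C_i}]=\law(Y)\otimes\nu_{C_i}$. By (H3), the contribution of this step is exactly the distance bounded in Claim~\ref{claim:step}. Thus $h^2(\beta,\gamma)\le20\sum_i(e_i+e_i')$, and the claim follows from (H2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The labels $X_S$ are a function of $(Y,A)$, and $Y$ and $A$ are independent. By (H2), and then by (H1) with Claims~\ref{claim:ideal} and~\ref{claim:all},
$$\err(B,S,C)\le h^2\big(\alpha[y,\pi_C,a],\ \law(Y)\otimes\nu_C\otimes\law(A)\big)\le8\sum_ie_i'+40\sum_i(e_i+e_i').\qedhere$$
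\end{proof}

\subsection{Recursion on a tree of intervals}

Let $d=\lceil\sqrt{\log_2t}\,\rceil$ and $K=2^d$, so that $K^d\ge t$. Build a tree of depth $d$ with root $[t]$, by splitting each interval $B$ at depth less than $d$ into $\min(K,|B|)$ intervals whose lengths differ by at most one. The leaves are single positions. The tree does not depend on $P$.

Let $j$ be a position that has a classmate. Consider the deepest node containing both $j$ and a classmate of $j$. Let $B(j)$ be its child that contains $j$, and set
$$v(j)=w\big(j,\max B(j)\big),$$
where $w$ are the weights of the algorithm. For a node $B$, let $V(B)$ be the sum of $v(j)$ over all $j\in B$ that have a classmate in $B$.

\begin{lemma}\label{lem:tree}
Let $B$ be a node at depth $d-k$, let $S\subseteq B$, and let $\max B\le c\le t$. If no cut of $C$ is interior to $[\min B,c]$, then
$$\err(B,S,C)\le200^k\Big(\sum_{j\in S}w(j,c)+V(B)\Big).$$
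\end{lemma}

\begin{proof}
We use induction on $k$. If $k=0$ then $B=\{j\}$ and $X^B$ is uniform. The error is zero if $S=\emptyset$, and otherwise it is at most $w(j,c)$ by Lemma~\ref{lem:weights}.

For $k\ge1$, apply Lemma~\ref{lem:split} to the children $B_i$ of $B$. A position $j\in R_i$ has a classmate in $B$, so $B(j)$ is $B_i$ or one of its descendants. By monotonicity of the weights,
$$w(j,c)\le w(j,c_i)\le v(j)\qquad\text{for }j\in R_i.$$
No cut of $C_i$ is interior to $[\min B_i,c]$, and no cut of $D$ is interior to $[\min B_i,c_i]$. Hence the induction hypothesis gives
\begin{align*}
e_i&\le200^{k-1}\Big(\sum_{j\in S\cap B_i}w(j,c)+\sum_{j\in R_i}v(j)+V(B_i)\Big),\\
e_i'&\le200^{k-1}\Big(\sum_{j\in R_i}v(j)+V(B_i)\Big).
\end{align*}
Each of $\sum_i\sum_{j\in R_i}v(j)$ and $\sum_iV(B_i)$ is at most $V(B)$. Therefore
$$\err(B,S,C)\le48\cdot200^{k-1}\Big(\sum_{j\in S}w(j,c)+4V(B)\Big),$$
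which suffices since $48\cdot4\le200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=2\cdot200^d\,\ell s$. For every node $B$ other than the root, make $N$ independent draws. A draw returns $j\in B$ with probability $w(j,\max B)/(\ell s)$, and returns nothing with the remaining probability. This is well defined by Lemma~\ref{lem:weights}. Compare each returned position with every other position in the parent of $B$. The forward pass handles the positions to its right, and the backward pass those to its left. This two-way schedule does not depend on $P$.

At any time, the stored items come from the children of at most $d$ nodes, one at each depth. So the capacity is at most
$$dKN=2d\cdot400^d\,\ell s=\ell s\cdot2^{O(\sqrt{\log t})}.$$

The schedule catches $P$ whenever some position $j$ with a classmate is drawn at the node $B(j)$. A single draw at $B$ achieves this with probability $\frac1{\ell s}\sum_{j:B(j)=B}v(j)$. The draws are independent, so the schedule misses $P$ with probability at most
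$$\exp\Big(-\frac{N}{\ell s}V([t])\Big)=\exp\big(-2\cdot200^d\,V([t])\big)\le\exp\big(-\adv(P)^2\big).$$
The last step uses \eqref{eq:root} and Lemma~\ref{lem:tree} with $B=[t]$, $S=\emptyset$, $C=\{t\}$ and $c=t$. Finally, $1-e^{-x}\ge x/2$ for $x\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:pairwise} and~\ref{cor:reversible}]
We have $\varepsilon^2\le\E_P[\adv(P)^2]$. By Theorem~\ref{thm:main} and averaging, some fixed two-way schedule of capacity $M=\ell s\cdot2^{O(\sqrt{\log t})}$ catches the random pattern with probability at least $\varepsilon^2/2$.

This schedule compares at most $2Mt$ pairs of positions. Under the assumption of Corollary~\ref{cor:pairwise}, a union bound gives $\varepsilon^2/2\le2Mtq$.

Also, one of its two passes catches $P$ with probability at least $\varepsilon^2/4$. Under the assumption of Corollary~\ref{cor:reversible}, that pass has the same success probability in either direction.
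\end{proof}

The proof of Theorem~\ref{thm:main} used only two properties of $X$: different classes are mutually independent, and each single item is uniform. So Corollary~\ref{cor:pairwise} still holds if, given $P$, the items within each class have any joint distribution with uniform marginals. For example, they may be noisy copies of one another, or satisfy a linear relation.

\section{Open problems}\label{sec:open}

The schedule in Theorem~\ref{thm:main} has a backward pass, which the simulated algorithm does not have. So for several needles without time symmetry, the theorem gives lower bounds but does not characterize the power of forward algorithms. The backward pass arises because Lemma~\ref{lem:split} charges every occurrence of a shared label, including the last one. We expect that it can be avoided, and that the factor $2^{O(\sqrt{\log t})}$ can be reduced.

\begin{conjecture}
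For every $\ell$-pass algorithm with space $s$ there is a randomized two-pass schedule of capacity $\ell s\cdot(\log t)^{O(1)}$ which catches every pattern $P$ with probability $\Omega(\adv(P)^2)$.
\end{conjecture}

One could instead close the gap from the other side, by letting the algorithm make passes in both directions. The proof of Lemma~\ref{lem:split} does not use the direction of the passes, but that of Lemma~\ref{lem:weights} does, and we do not know what should replace it.

\end{document}
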